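# THE REGULARIZING LEVENBERG-MARQUARDT SCHEME: A SHORT CONVERGENCE PROOF BY REFLECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Hanke's theorem that the Levenberg-Marquardt scheme, with parameters from an inexact Newton rule and stopped by the discrepancy principle, is a regularization method. The setting is the original one: Hilbert spaces, a Taylor remainder bounded by a constant times the product of the increments in domain and range, and an initial guess close to a solution. Each step is a projection onto a convex set, and these sets contain scaled mirror images of all later iterates. For exact data this yields strong convergence at once. Under the same assumptions the proof also gives the leading term of the stopping index as the noise level tends to zero.

**Key words.** Nonlinear ill-posed problems, Levenberg-Marquardt method, discrepancy principle, metric projection, strong convergence.

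**AMS subject classifications.** 65J15, 65J20, 47J06

**1. Introduction.** Consider the equation $F(a)=u$, where $F:\mathcal D(F)\subset\mathcal X\to\mathcal Y$ is a Fréchet differentiable map between Hilbert spaces. Suppose that it has a solution $a^\dagger$, and that only data $u^\delta$ with $\|u^\delta-u\|\le\delta$ are available. Starting from $a_0$, the Levenberg-Marquardt method computes $a_{n+1}=a_n+h_n$, where $h_n$ minimizes

$$\|u^\delta-F(a_n)-F'(a_n)h\|^2+\alpha_n\|h\|^2 .$$

In the scheme of Hanke [3] one fixes $0<\rho<1$ and $\tau>1/\rho$, selects $\alpha_n>0$ such that

$$\|u^\delta-F(a_n)-F'(a_n)h_n\|=\rho\,\|u^\delta-F(a_n)\|, \tag{1.1}$$

and stops at the first index $n=n(\delta)$ with

$$\|u^\delta-F(a_n)\|\le\tau\delta. \tag{1.2}$$

Put $n(\delta)=\infty$ if there is no such index. Exact data are the case $\delta=0$. As in [3], the remainder $R(b;a)=F(b)-F(a)-F'(a)(b-a)$ is assumed to satisfy

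$$\|R(b;a)\|\le C\,\|b-a\|\,\|F(b)-F(a)\|,\qquad a,b\in\mathcal B, \tag{1.3}$$

where $C>0$ and $\mathcal B\subset\mathcal D(F)$ is a ball with center $a^\dagger$.

Theorems 2.2–2.4 of [3] assume (1.3) and local boundedness of $F'$. They state that the iterates for exact data converge to a solution if $a_0\in\mathcal B$ and $C\|a_0-a^\dagger\|<\rho$. For $a_0$ sufficiently close to $a^\dagger$, they also state that the stopped iterates converge to a solution as $\delta\to0$, with $n(\delta)=O(|\log\delta|)$.

The central difficulty is strong convergence for exact data, which [3] defers to [4]. The established argument goes back to Hanke, Neubauer and Scherzer [5]; cf. [6, Sect. 4.1], or [8, Sect. 3] for a variant of the method under the weaker tangential cone condition. One first sharpens the monotonicity of the error by a gain term involving $1/\alpha_n$, and bounds $\alpha_n$ by means of $\|F'\|$. One then splits $a_m-a_n$ at an index of smallest residual, expands the resulting inner products into sums over the steps, and dominates these sums by the gain terms.

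None of this is needed below. Each step is a projection onto a convex set, and so brings the iterate closer to *every* point of that set. For a small fixed $\theta>0$, the reflected point $a^\dagger-\theta(a_m-a^\dagger)$ belongs to all sets used before step $m$. Writing out that $a_m$ is at least as close to this point as $a_n$ is gives the Cauchy property. The remaining work is done by one two-sided estimate of the residuals. It gives termination and the size of $n(\delta)$, and it removes the usual case distinction between bounded and unbounded stopping indices.

Several ingredients are borrowed. The minimal norm property of $h_n$ is noted in [3], and the projection viewpoint, with inequality (2.1) below, is developed in [1, 8]. The upper bound in (2.6) is inequality (2.10) of [3], and the final limit $\delta\to0$ follows [3, 5]. Reflection through a minimizer is Bruck's device for gradient flows of even convex functionals [2]; cf. Okochi [9] for a relaxation of evenness. Kindermann [7, Lemma 4.2] uses the same scaled mirror point to estimate inner products for the gradient method. The contribution here is to insert this point into the projection inequality and to combine that with the two-sided residual estimate. No result from these papers is used without proof.

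**2. Monotonicity of the errors and decay of the residuals.** The parameter $\alpha_n$ enters the analysis only through the following lemma.

LEMMA 2.1. *Let $T:\mathcal X\to\mathcal Y$ be bounded and linear, let $r\in\mathcal Y$, and assume that $\|r-Tg_0\|<\rho\|r\|$ for some $g_0\in\mathcal X$. Then there is exactly one $\alpha>0$ for which the minimizer $h$ of $J_\alpha(g)=\|r-Tg\|^2+\alpha\|g\|^2$ satisfies $\|r-Th\|=\rho\|r\|$. This $h$ depends continuously on $(T,r)$, and*

$$\|g-h\|^2+\|h\|^2\le\|g\|^2\qquad\text{whenever}\quad\|r-Tg\|\le\rho\|r\|. \tag{2.1}$$

*Proof.* The minimizer $h_\alpha=(T^*T+\alpha I)^{-1}T^*r$ is continuous in $(\alpha,T,r)$, and so is $d(\alpha)=\|r-Th_\alpha\|-\rho\|r\|$. For small $\alpha$ one has $J_\alpha(h_\alpha)\le J_\alpha(g_0)<\rho^2\|r\|^2$, hence $d(\alpha)<0$. As $\alpha\to\infty$ one has $h_\alpha\to0$, hence eventually $d(\alpha)>0$. Thus $d$ has a zero $\alpha$. For $h=h_\alpha$, (2.1) is read off from

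$$J_\alpha(g)=J_\alpha(h)+\|T(g-h)\|^2+\alpha\|g-h\|^2 .$$

By (2.1), every zero of $d$ gives the same $h$, namely the unique element of least norm with $\|r-Th\|\le\rho\|r\|$. Since $h\ne0$, the normal equation $\alpha h=T^*(r-Th)$ shows that the zero is unique.

Consequently $d(\alpha-\varepsilon)<0<d(\alpha+\varepsilon)$ for $0<\varepsilon<\alpha$. These inequalities and the hypothesis persist under small perturbations of $(T,r)$, so the zero then moves by less than $\varepsilon$. This proves continuity. □

Denote the nonlinear and the linearized residual by

$$s(z)=\|u^\delta-F(z)\|,\qquad \ell_n(z)=\|u^\delta-F(a_n)-F'(a_n)(z-a_n)\|,$$

and write $s_n=s(a_n)$. For $z,a_n\in\mathcal B$, assumption (1.3) and the triangle inequality give

$$|\ell_n(z)-s(z)|\le C\|z-a_n\|\,\big(s(z)+s_n\big). \tag{2.2}$$

Apply Lemma 2.1 with $T=F'(a_n)$ and $r=u^\delta-F(a_n)$. It shows that $a_{n+1}$ is well defined as soon as $\ell_n<\rho s_n$ at some point, and that in this case

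$$\|z-a_{n+1}\|^2+\|h_n\|^2\le\|z-a_n\|^2\qquad\text{for all } z\in\mathcal X \text{ with } \ell_n(z)\le\rho s_n. \tag{2.3}$$

Nearby solutions are such points. Indeed, put

$$\kappa=\frac{\rho\tau-1}{\tau+1}\in(0,\rho).$$

Let $a_n\in\mathcal B$ with $s_n>\tau\delta$, and let $z\in\mathcal B$ satisfy $F(z)=u$ and $C\|z-a_n\|<\kappa$. Then $s(z)\le\delta$, and (2.2) yields

$$\ell_n(z)<\delta+\kappa(\delta+s_n)\le\Big(\frac{1+\kappa}{\tau}+\kappa\Big)s_n=\rho s_n. \tag{2.4}$$

PROPOSITION 2.2. *Assume (1.3), and let $\delta\ge0$, $a_0\in\mathcal B$ and $\eta:=C\|a_0-a^\dagger\|<\kappa$. Then the iterates are well defined up to the stopping index, and $\|a_n-a^\dagger\|$ is nonincreasing. With $c=2\eta/(\rho-\eta)$,*

$$\rho^{\,j}\exp(-c\sqrt j\,)\,s_n\;\le\; s_{n+j}\;\le\;\rho^{\,j}\exp(c\sqrt j\,)\,s_n \tag{2.5}$$

*for all integers $n,j\ge0$ with $n+j\le n(\delta)$.*

*Proof.* The first two assertions follow by induction from (2.4) and (2.3) with $z=a^\dagger$; in particular, the iterates stay in $\mathcal B$. Summing (2.3) shows that the numbers $t_n=C\|h_n\|$ satisfy $\sum t_n^2\le\eta^2$. In particular $t_n\le\eta<\rho$.

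By (1.1), $\ell_n(a_{n+1})=\rho s_n$. Hence (2.2) with $z=a_{n+1}$ reads $|\rho s_n-s_{n+1}|\le t_n(s_{n+1}+s_n)$, that is,

$$\frac{1-t_n/\rho}{1+t_n}\le\frac{s_{n+1}}{\rho s_n}\le\frac{1+t_n/\rho}{1-t_n}. \tag{2.6}$$

Both bounds lie between $(1-t_n/\rho)^2$ and $(1-t_n/\rho)^{-2}$, so that

$$\Big|\log\frac{s_{n+1}}{\rho s_n}\Big|\le-2\log\Big(1-\frac{t_n}{\rho}\Big)\le\frac{2t_n}{\rho-\eta}.$$

By the Cauchy-Schwarz inequality, any $j$ of the numbers $t_n$ add up to at most $\eta\sqrt j$. Summing over $j$ consecutive indices gives (2.5). □

If $F(a_0)=u$, then (1.2) holds at $n=0$ for every $\delta\ge0$, and the method returns the solution $a_0$. The proofs below may therefore assume that $F(a_0)\ne u$. In that case the lower bound in (2.5) shows that the iteration with exact data never stops.

**3. Convergence of the iterates.** The reflection argument settles the case of exact data.

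THEOREM 3.1. *Let $0<\rho<1$ and assume (1.3). If $u^\delta=u$, $a_0\in\mathcal B$ and $\eta=C\|a_0-a^\dagger\|<\rho$, then the iterates defined by (1.1) converge in norm to a solution $a_*\in\mathcal B$ of $F(a)=u$.*

*Proof.* For $\delta=0$ the value of $\tau$ has no influence on the iteration. Since $\kappa\to\rho$ as $\tau\to\infty$, one may take $\tau$ so large that Proposition 2.2 applies. Then $s_n\to0$, and $s_m\le Ms_k$ for all $k\le m$, where $M=\sup_{j\ge0}\rho^{\,j}\exp(c\sqrt j\,)<\infty$.

Let $e_n=a_n-a^\dagger$. Since $C\|e_n\|\le\eta<1$ for all $n$, (2.2) gives

$$\ell_k(a^\dagger)\le\eta s_k,\qquad \ell_k(a_m)\le s_m+2(s_m+s_k)\le(3M+2)s_k,\qquad k\le m.$$

Fix $m$, put $\theta=(\rho-\eta)/(3M+3)$, and consider the reflected point

$$z=a^\dagger-\theta e_m=(1+\theta)a^\dagger-\theta a_m .$$

Since $\ell_k$ is the norm of an affine map,

$$\ell_k(z)\le(1+\theta)\,\ell_k(a^\dagger)+\theta\,\ell_k(a_m)\le\big(\eta+\theta(3M+3)\big)s_k=\rho s_k,\qquad k\le m.$$

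Thus (2.3) gives $\|a_m-z\|\le\|a_n-z\|$ for every $n\le m$. Squared and expanded, this says

$$(1+\theta)^2\|e_m\|^2\le\|e_n+\theta e_m\|^2=(1+\theta)\|e_n\|^2+\theta(1+\theta)\|e_m\|^2-\theta\|e_n-e_m\|^2,$$

or equivalently,

$$\|a_n-a_m\|^2\le\Big(1+\frac1\theta\Big)\big(\|e_n\|^2-\|e_m\|^2\big).$$

The monotone sequence $\|e_n\|$ converges and $\theta$ does not depend on $m$, so $\{a_n\}$ is a Cauchy sequence. Its limit $a_*$ lies in $\mathcal B$ because $\|a_*-a^\dagger\|\le\|e_0\|$, and $F(a_*)=u$ because $s_n\to0$. □

From now on $a_n^\delta$ and $s_n^\delta$ refer to the data $u^\delta$, while $a_n$ refers to exact data with the same initial guess.

THEOREM 3.2. *Let $0<\rho<1$, $\tau>1/\rho$ and $\|u^\delta-u\|\le\delta$, and assume (1.3). If $a_0\in\mathcal B$ and*

$$\|a_0-a^\dagger\|<\frac{\rho\tau-1}{C(\tau+1)},$$

*then $n(\delta)<\infty$ for every $\delta>0$, and $a^\delta_{n(\delta)}$ converges to the solution $a_*$ of Theorem 3.1 as $\delta\to0$.*

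*Proof.* The upper bound in (2.5) shows that (1.2) is reached after finitely many steps, say $N=n(\delta)$. The lower bound gives

$$\rho^N\exp(-c\sqrt N\,)\,s_0^\delta\le\tau\delta. \tag{3.1}$$

As $\delta\to0$ one has $s_0^\delta\to\|u-F(a_0)\|>0$, and therefore $n(\delta)\to\infty$.

Next, $F'$ is continuous in the operator norm at every interior point $a$ of $\mathcal B$. To see this, let $b\to a$ and $\|h\|=\|b-a\|$ in the identity

$$\big(F'(b)-F'(a)\big)h=R(b+h;a)-R(b;a)-R(b+h;b).$$

All three remainders are $o(\|b-a\|)$, uniformly in $h$: the first two by differentiability at $a$, and the third by (1.3) and continuity of $F$ at $a$.

Now $a_0^\delta=a_0$, and for $m\ge1$ the point $a_m$ is interior to $\mathcal B$, by (2.3) and $h_0\neq0$. Moreover, by (2.4), every step of the exact iteration satisfies the hypothesis of Lemma 2.1. The continuity statement of that lemma therefore gives, by induction, $a_m^\delta\to a_m$ as $\delta\to0$ for each fixed $m$.

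Finally, fix any $m$ with $C\|a_m-a_*\|<\kappa$. For small $\delta$ one has $m\le n(\delta)$ and $C\|a_m^\delta-a_*\|<\kappa$. By (2.4) and (2.3) with $z=a_*$, the distance $\|a_n^\delta-a_*\|$ is then nonincreasing for $m\le n\le n(\delta)$. Hence

$$\limsup_{\delta\to0}\|a^\delta_{n(\delta)}-a_*\|\le\lim_{\delta\to0}\|a_m^\delta-a_*\|=\|a_m-a_*\|,$$

and the right-hand side tends to zero as $m\to\infty$. □

The number of iterations can be read off from the same residual estimate.

THEOREM 3.3. *Under the assumptions of Theorem 3.2, $n(\delta)=O(|\log\delta|)$ as $\delta\to0$. More precisely, $n(\delta)=0$ if $F(a_0)=u$, and otherwise*

$$\lim_{\delta\to0}\frac{n(\delta)}{|\log\delta|}=\frac1{|\log\rho|}.$$

*Proof.* Let $F(a_0)\ne u$, so that $N=n(\delta)\to\infty$. By the definition of $N$ and by (2.5),

$$\tau\delta<s^\delta_{N-1}\le\rho^{N-1}\exp(c\sqrt N\,)\,s_0^\delta .$$

Together with (3.1) this gives $\log\delta=N\log\rho+O(\sqrt N\,)$. Divide by $N$. □

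*Remark.* Theorems 3.1–3.3 contain Theorems 2.2–2.4 of [3]. Local boundedness of $F'$ is not assumed. The continuity of the iterates with respect to the data, which [3] invokes without proof, is derived from (1.3). The radius $\kappa/C$ in Theorem 3.2 is twice the bound on $\|a_0-a^\dagger\|$ used in the last part of the proof of [3, Thm. 2.3].

**4. Conclusion.** Under the remainder condition (1.3), and for an initial guess near a solution, the convergence theory of the scheme (1.1), (1.2) rests on the projection inequality (2.3) and the comparison (2.2) of the two residuals. Testing with a solution gives monotonicity, testing with the next iterate gives the decay of the residuals, and testing with a reflected iterate gives strong convergence. Continuity of a single step then carries the result over to noisy data. The alternative parameter rules mentioned in [3], and nonlinearity conditions weaker than (1.3), have not been treated here.

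## REFERENCES

[1] R. Boiger, A. Leitão, and B. F. Svaiter, *Range-relaxed criteria for choosing the Lagrange multipliers in nonstationary iterated Tikhonov method*, arXiv:2011.05372.

[2] R. E. Bruck, *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, J. Funct. Anal., 18 (1975), pp. 15–26.

[3] M. Hanke, *A regularizing Levenberg-Marquardt scheme, with applications to inverse groundwater filtration problems*, Inverse Problems, 13 (1997), pp. 79–95.

[4] M. Hanke, *Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems*, Numer. Funct. Anal. Optim., 18 (1997), pp. 971–993.

[5] M. Hanke, A. Neubauer, and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math., 72 (1995), pp. 21–37.

[6] B. Kaltenbacher, A. Neubauer, and O. Scherzer, *Iterative Regularization Methods for Nonlinear Ill-Posed Problems*, de Gruyter, Berlin, 2008.

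[7] S. Kindermann, *Convergence of the gradient method for ill-posed problems*, arXiv:1606.00274.

[8] A. Leitão, F. Margotti, and B. F. Svaiter, *Range-relaxed criteria for choosing the Lagrange multipliers in the Levenberg-Marquardt method*, arXiv:2011.05890.

[9] H. Okochi, *A note on asymptotic strong convergence of nonlinear contraction semigroups*, Proc. Japan Acad. Ser. A, 56 (1980), pp. 83–84.
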